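\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ce}{C_{\varepsilon}}
\newcommand{\Ckl}{C_{\mathrm{KL}}}
\newcommand{\hs}{h^{\star}}
\newcommand{\Is}{I^{\star}}
\newcommand{\hN}{h_{\mathcal N}}
\newcommand{\hVR}{\hat H_{\mathrm{VR}}}
\newcommand{\Fs}{F_{\mathrm{SIG}}}
\newcommand{\Fv}{F_{\mathrm{VR}}}
\newcommand{\Fn}{F_{\mathrm{NCE}}}
\newcommand{\Ince}{I_{\mathrm{NCE}}}
\newcommand{\Sig}{\mathrm{SIGReg}}

\title{The SIGReg Free Energy from Three Cross-Entropies:\\
A Short Proof of the Active-Inference Correspondence}
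\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Joint-Embedding Predictive Architecture (JEPA) is trained on a prediction
error and a regulariser. The correspondence theorem of Arnez and Gomez-Villa
says that this loss is an Active Inference (AIF) free energy once the SIGReg
regulariser has made the embeddings isotropic Gaussian. We prove its four parts
in about a page, from one Gaussian integral and Jensen's inequality. The
integral evaluates three cross-entropies, and their three differences are the
complexity, the informativeness and the free energy. No entropy-estimator
hierarchy, determinant inequality or dual-tightening argument is needed. The
original argument takes the surprise bound as a premise and leaves its
normalisation unspecified. We derive it for the population loss, with evidence
measured relative to the data distribution, and give a sharp form for single
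observations. A one-dimensional example shows that the printed bound is false if
it is read observation by observation, or with Lebesgue densities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An Active Inference agent learns by lowering a variational free energy, which
dominates its surprise at what it observes \cite{friston}. A JEPA world model
learns by predicting the embedding of its next observation \cite{lecun}, while a
regulariser such as VICReg \cite{vicreg} or SIGReg \cite{lejepa} keeps the
embeddings from collapsing.

Arnez and Gomez-Villa \cite[Theorem~1]{ag} connect the two. They assume that the
encoder carries fixed Gaussian noise and that SIGReg has driven the embedding
law to an isotropic Gaussian. They conclude that (i)~the entropy assigned to the
embeddings is the true one, (ii)~the loss equals complexity minus mutual
information, (iii)~the loss retains the surprise bound, which VICReg need not
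do, and (iv)~it has the guarantees of the contrastive free energy of
\cite{mazzaglia}. Our question is: \emph{how little does it take to prove this?}

\paragraph{The problem: a brief sketch with many dependencies.}
The proof in \cite{ag} is a sketch that assembles three propositions on entropy
estimators, the Gaussian Kullback--Leibler (KL) formula and a dual-tightening
corollary. Behind these stand the maximum-entropy theorem, Hadamard's
determinant inequality and the surprise bound itself. Part~(iv) also appeals to
the optimum of the InfoNCE bound. The Lean development of
\cite[Appendix~D]{ag} checks the algebra of (i)--(iii). It takes the Gaussian
entropy, the maximum-entropy theorem and the surprise bound as hypotheses, and
Hadamard's inequality as an axiom.

\paragraph{Contributions.}
\emph{(1) A direct proof (Section~\ref{sec:thm}).} Three Gaussian densities are
in play: the encoder, the transition prior and the embedding marginal. We
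average the negative logarithm of each over the encoder noise and subtract the
results in pairs. This gives the identities of the theorem. Each inequality is
then Jensen's inequality for an explicit ratio. None of the results listed above
is assumed.
\emph{(2) The exact form of the surprise bound (Section~\ref{sec:sharp}).} The
same subtraction exposes a mean-zero term that is missing from the printed
bound. We show that it cannot be dropped for single observations, and that the
VICReg free energy can violate the bound even on average.

\paragraph{A caveat on the statement.}
Part~(iii) is printed as $F^{+}\ge-\ln p(x)$, with no reference measure for $p$.
The left side contains a mutual information, which is a population average, and
it is obtained in \cite{ag,mazzaglia} by adding the log-density of the data to
the free energy. The right side must be averaged and shifted in the same way,
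and we prove the inequality in that sense. Without the averaging or without the
shift it is false (Proposition~\ref{prop:sharp}), so we do not claim those
readings. The conditional statement that the argument of \cite{ag} establishes,
namely that a lower bound on $F^{+}$ passes to the SIGReg loss, holds under every
reading and is contained in our theorem.

\paragraph{Organisation.}
Section~\ref{sec:related} credits the ideas we use, and
Section~\ref{sec:background} sets up the model and two elementary facts.
Section~\ref{sec:method} contains the theorem and its whole proof.
Section~\ref{sec:conclusion} discusses scope. Appendix~\ref{app:examples} works
out two examples, on which the proof does not depend.

\section{Related Work}
\label{sec:related}

\paragraph{Probabilistic readings of JEPAs.}
The theorem and its terminology belong to \cite{ag}, whose proof is the only one
we know. SIGReg was introduced in \cite{lejepa}, and the reading of VICReg as an
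entropy estimator comes from \cite{shwartz}. G\"ogl and Yau \cite{gogl} and Huang
\cite{huang} obtain variational objectives by making the architecture
probabilistic. Levy, Lidayan and Goldberg \cite[Appendix~A.2]{levy} relate the
squared prediction error, at a fixed embedding law, to the information shared by
consecutive embeddings.

\paragraph{Free energies without a learned decoder.}
Mazzaglia, Verbelen and Dhoedt \cite{mazzaglia} give the mutual-information and
contrastive forms of the free energy. Using the Bayes inverse of the encoder as
the likelihood is the idea of the recognition-parameterised models of Aitchison
and Ganev \cite{aitchison}. They also observe that the encoder density then
cancels from the evidence lower bound. Our proof of the surprise bound is a
Gaussian instance of that cancellation. The optimality of this decoder is the
equality case of the Barber--Agakov bound \cite{barber}.

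\paragraph{Entropy and mutual-information bounds.}
For VICReg we use the textbook argument behind the maximum-entropy theorem
\cite[Theorem~8.6.5]{cover}. Comparing with a product of Gaussians from the
start removes the need for determinants. InfoNCE is due to \cite{oord}, and the
symmetry argument for its validity to Poole et al.\ \cite{poole}. Its asymptotic
tightness is known (see, for example, \cite{guo}). We prove it by the averaging
step that Hou and Kramer use for channel resolvability \cite[Eq.~(9)]{hou}. These
tools are all standard. Our contribution is the reduction of the correspondence
to them, together with the precise form of part~(iii).

\section{Background}
\label{sec:background}

\paragraph{Notation.}
The observation $X$ has law $\mu$ on an arbitrary measurable space, and the
encoder $f$ is a measurable map into $\R^d$. The predictor's output, computed
from the previous embedding and action, is $\hat z\in\R^d$. In population
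averages $\hat z$ is random, with any dependence on $X$, and we take
$\E\|\hat z-f(X)\|^2<\infty$, since otherwise the loss is infinite and there is
nothing to bound. Write $g_s$ for the density of $\N(0,sI_d)$ and $h$ for
differential entropy.

\paragraph{The model.}
As in \cite{ag}, the embedding is $Z=f(X)+\eta$, with independent noise
$\eta\sim\N(0,\varepsilon I_d)$, $\varepsilon>0$. The encoder density, the
transition prior and the embedding marginal are
\[
q(z\mid x)=g_\varepsilon(z-f(x)),\qquad
p_\xi(z)=g_{\sigma^2}(z-\hat z),\qquad
p_Z(z)=\int q(z\mid x)\,\mu(dx).
\]
All three are positive and bounded. The symbol $\E_x$ averages over the noise
with $x$ and $\hat z$ fixed, and $\E$ averages over everything. The
\emph{complexity} and the \emph{informativeness} are the KL divergence and the
mutual information
\[
D=\E_x\ln\frac{q(Z\mid x)}{p_\xi(Z)},\qquad
I(Z;X)=\E\ln r(X,Z),\qquad\text{where }\
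r(x,z)=\frac{q(z\mid x)}{p_Z(z)}.
\]

\paragraph{The evidence.}
By the definition of $p_Z$,
\begin{equation}
\int r(x,z)\,\mu(dx)=1\qquad\text{for every }z.
\label{eq:norm}
\end{equation}
Thus $r(\cdot,z)$ is a decoder: it is the density of $X$ given $Z=z$, relative
to $\mu$. Drawing $z$ from the prior and decoding it produces an observation
whose density relative to $\mu$ is
\begin{equation}
p(x)=\int r(x,z)\,p_\xi(z)\,dz=\E_x\frac{p_\xi(Z)}{p_Z(Z)}.
\label{eq:evidence}
\end{equation}
This is the \emph{evidence}, and $-\ln p(x)$ is the \emph{surprise}. Like
$p_\xi$, both depend on $\hat z$. Remark~\ref{rem:decoder} shows that the
mutual-information form of the free energy forces this decoder.

\paragraph{Fact 1 (one Gaussian integral).}
For $m\in\R^d$ and $s>0$,
\[
\E\bigl[-\ln g_s(m+\eta)\bigr]
=\frac d2\ln(2\pi s)+\frac{\|m\|^2+d\varepsilon}{2s}.
\]
Indeed, $-\ln g_s(u)=\frac d2\ln(2\pi s)+\|u\|^2/(2s)$ and
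$\E\|m+\eta\|^2=\|m\|^2+d\varepsilon$.

\paragraph{Fact 2 (Jensen's inequality).}
If $W\ge0$ and $0<\E W<\infty$, then $\E\ln W\le\ln\E W$. The left side may be
$-\infty$, and equality holds only if $W$ is almost surely constant.

\section{Method: The Correspondence by Subtraction}
\label{sec:method}

We recall the quantities being compared (\S\ref{sec:defs}), prove the theorem
(\S\ref{sec:thm}), and show that the surprise bound is sharp
(\S\ref{sec:sharp}).

\subsection{The gaps and the free energies}
\label{sec:defs}

Fix a target total variance $c>0$ and put $v=c/d$. The constants of \cite{ag} are
\begin{align*}
\Ce&=\tfrac d2\ln(2\pi e\varepsilon), &
\hs&=\tfrac d2\ln(2\pi e v),\\
\Ckl&=\tfrac d2\Bigl(\tfrac{\varepsilon}{\sigma^2}-1
      -\ln\tfrac{\varepsilon}{\sigma^2}\Bigr), &
\Is&=\hs-\Ce .
\end{align*}

\begin{definition}[Gaps; \cite{ag}]
\label{def:gaps}
For $\Sigma=\operatorname{Cov}(Z)$, let $\hN=\frac12\ln\det(2\pi e\Sigma)$ and
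$\hVR=\frac12\sum_k\ln(2\pi e\Sigma_{kk})$. The gap
$\Delta_{\mathrm{SIG}}=h(Z)-\hs$ is the sum of $h(Z)-\hN$ (Gap~I), $\hN-\hVR$
(Gap~II) and $\hVR-\hs$ (Gap~III).
\end{definition}

\begin{definition}[Free energies; \cite{ag,mazzaglia}]
\label{def:energies}
The mutual-information, VICReg, contrastive and SIGReg free energies, the last
at weight $\lambda=1$, are the following functions of $(x,\hat z)$:
\begin{gather*}
F^{+}=D-I(Z;X),\qquad
\Fv=D-(\hVR-\Ce),\qquad
\Fn=D-\Ince,\\
\Fs=\frac{\|\hat z-f(x)\|^2}{2\sigma^2}+\Ckl-\Is\,(1-\Sig).
\end{gather*}
Here $\Sig$ is the population value of the regulariser. It averages, over unit
vectors $a$, a discrepancy between the law of $a^\top Z$ and $\N(0,v)$ that is
zero when they agree. The InfoNCE value depends on an integer $K\ge1$ and a
measurable real-valued critic $T$. Let $X_1=X$, and let $X_2,\dots,X_K$ be drawn
from $\mu$ independently of each other and of $(X,Z)$. Then
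\[
\Ince=\E\ln S_1,\qquad
S_j=\frac{K\,e^{T(X_j,Z)}}{\sum_{k=1}^K e^{T(X_k,Z)}}.
\]
\end{definition}

\subsection{The correspondence theorem and its proof}
\label{sec:thm}

The parts are numbered as in \cite[Theorem~1]{ag}. Part~(iv) is stated there in
words, and we give it as an identity.

\begin{theorem}[SIGReg--AIF correspondence]
\label{thm:main}
Suppose that enforcement has succeeded, that is, $Z\sim\N(0,vI_d)$. Then the
following hold for all $x$ and $\hat z$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \textbf{No gap.} $h(Z)=\hN=\hVR=\hs$. Hence $\Delta_{\mathrm{SIG}}$ and
each of its three summands are zero.
\item \textbf{Information-bottleneck identity.}
$D=\|\hat z-f(x)\|^2/(2\sigma^2)+\Ckl$ and $I(Z;X)=\Is$, and $\Fs=F^{+}$.
\item \textbf{Surprise bound.} We have
\[
\Fs=F^{+}\ge-\ln p(x)+b(x),\qquad
b(x)=\frac{\|f(x)\|^2+d\varepsilon-c}{2v},
\]
and $\E\,b(X)=0$. The population loss therefore satisfies
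\[
\E\Fs=\E F^{+}\ge\E[-\ln p(X)].
\]
VICReg errs in the other direction: $\Fv\le F^{+}$ for every encoder with
$\E\|f(X)\|^2<\infty$, whether or not $Z$ is Gaussian.
\item \textbf{Agreement with the contrastive optimum.} $\Fs=\inf_{K,T}\Fn$.
Hence a lower bound holds for $\Fs$ exactly when it holds for every contrastive
free energy.
\end{enumerate}
\end{theorem}

\begin{proof}
Fact~1 with $(m,s)=(0,\varepsilon)$, $(f(x)-\hat z,\sigma^2)$ and $(f(x),v)$
gives
\begin{align}
\E_x[-\ln q(Z\mid x)]&=\Ce, \tag{A}\label{eq:A}\\
\E_x[-\ln p_\xi(Z)]&=\Ce+\Ckl+\frac{\|\hat z-f(x)\|^2}{2\sigma^2},
  \tag{B}\label{eq:B}\\
\E_x[-\ln p_Z(Z)]&=\hs+b(x). \tag{C}\label{eq:C}
\end{align}
Since $\E\|f(X)\|^2+d\varepsilon=\E\|Z\|^2=c$, we have $\E\,b(X)=0$.

\medskip
\emph{(i)} Averaging \eqref{eq:C} over $X$ gives $h(Z)=\hs$. Putting
$\Sigma=vI_d$ in Definition~\ref{def:gaps} gives $\hN=\hVR=\hs$.

\medskip
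\emph{(ii)} The difference $\eqref{eq:B}-\eqref{eq:A}$ is the formula for $D$.
The difference $\eqref{eq:C}-\eqref{eq:A}$, averaged over $X$, is $I(Z;X)=\Is$.
Every unit projection of $Z$ has law $\N(0,v)$, so $\Sig=0$ and $\Fs=F^{+}$.

\medskip
\emph{(iii)} The remaining difference $\eqref{eq:B}-\eqref{eq:C}$ and Jensen's
inequality give
\[
\Fs-b(x)=-\E_x\ln\frac{p_\xi(Z)}{p_Z(Z)}
\ \ge\ -\ln\E_x\frac{p_\xi(Z)}{p_Z(Z)}=-\ln p(x).
\]
The last expectation is a Gaussian integral, finite because $v\ge\varepsilon$.
The left side is integrable, so we may average to get the population bound.

Now take any encoder with finite second moment. Let $g$ be the product of the
univariate normal densities with means $\E Z_k$ and variances $\Sigma_{kk}$. Then
$\E[-\ln g(Z)]=\sum_k\bigl(\frac12\ln(2\pi\Sigma_{kk})+\frac12\bigr)=\hVR$.
Identity \eqref{eq:A} holds for any encoder and gives $I(Z;X)=h(Z)-\Ce$. Hence
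\[
\Fv-F^{+}=h(Z)-\hVR=\E\ln\frac{g(Z)}{p_Z(Z)}\le\ln\int g(z)\,dz=0.
\]

\medskip
\emph{(iv)} By (ii), we must show that $\sup_{K,T}\Ince=I(Z;X)$. Put $R=r(X,Z)$.
Its logarithm, $\ln g_\varepsilon(\eta)-\ln g_v(Z)$, is integrable. The law of
$(X_1,\dots,X_K,Z)$ has density $R$ relative to the product $Q$ of its
marginals. Under $Q$ the variables $S_1,\dots,S_K$ are identically distributed
and sum to $K$, so each has mean~$1$. Therefore
\[
\Ince-I(Z;X)=\E\ln\frac{S_1}{R}\le\ln\E\frac{S_1}{R}=\ln\E_Q S_1=0.
\]
Conversely, choose $T=\ln r$. Jensen's inequality over $X_2,\dots,X_K$, with
\eqref{eq:norm}, gives
\[
I(Z;X)-\Ince=\E\ln\Bigl(\frac1K\sum_{k=1}^K r(X_k,Z)\Bigr)
\le\E\ln\Bigl(1+\frac RK\Bigr).
\]
As $K\to\infty$ the right side tends to $0$ by dominated convergence, since
$0\le\ln(1+R/K)\le\ln2+|\ln R|$.
\end{proof}

\begin{remark}[Where enforcement enters]
\label{rem:enforcement}
Of the three cross-entropies, only \eqref{eq:C} uses the hypothesis. The formula
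for $D$ involves the noise variances $\varepsilon$ and $\sigma^2$, and the
embedding covariance $\Sigma$ does not appear in it. In this model it is
therefore exact for every encoder. This is why the dual-tightening corollary of
\cite{ag} can be left out. Table~\ref{tab:compare} lists the other savings.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{What each part rests on. Numbers in the middle column refer to
\cite{ag}. Every step in the right column is written out above.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.14\linewidth}p{0.46\linewidth}p{0.32\linewidth}@{}}
\toprule
Part & Original argument & This proof\\
\midrule
(i) & Propositions 1 and 3; Gaussian entropy formula
    & mean of \eqref{eq:C}\\
(ii) & Gaussian KL formula; Corollary 1; Proposition 3
    & $\eqref{eq:B}-\eqref{eq:A}$ and $\eqref{eq:C}-\eqref{eq:A}$\\
(iii), SIGReg & Proposition 2, with the bound on $F^{+}$ assumed
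    & $\eqref{eq:B}-\eqref{eq:C}$; Jensen\\
(iii), VICReg & Proposition 2; maximum-entropy theorem; Hadamard's inequality
    & Jensen\\
(iv) & appeal to the InfoNCE optimum
    & Jensen twice; a limit\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness of the surprise bound}
\label{sec:sharp}

The proof of the theorem is complete. This subsection explains why part~(iii)
has the form it does.

\begin{remark}[The decoder and the reference measure]
\label{rem:decoder}
A decoder with density $\rho(x\mid z)$ relative to $\mu$ has the usual free
energy $F=D-\E_x\ln\rho(x\mid Z)$. The ratio $\rho(X\mid Z)/r(X,Z)$ has mean $1$.
By Fact~2, $\E F\ge\E F^{+}$, with equality only if $\rho=r$ almost surely. So
$r$ is the one decoder for which replacing accuracy by mutual information is
exact.

If $\mu$ has a Lebesgue density $p_{\mathrm{data}}$ and finite entropy, the
model has Lebesgue density $p_{\mathrm{Leb}}=p\,p_{\mathrm{data}}$, and
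Theorem~\ref{thm:main}(iii) becomes
\[
\E\Fs+h(X)\ge\E[-\ln p_{\mathrm{Leb}}(X)].
\]
The constant $h(X)$ has no effect on training, but the inequality needs it.
\end{remark}

\begin{proposition}[Neither correction can be dropped]
\label{prop:sharp}
Let $d=1$, $X\sim\N(0,1)$, $f(x)=x$, $\hat z=0$ and $c=\sigma^2=1+\varepsilon$.
The hypothesis of Theorem~\ref{thm:main} holds, and $F^{+}=-\ln p(x)+b(x)$ for
every $x$. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item no probability density $u$ relative to $\mu$ satisfies $F^{+}\ge-\ln u(x)$
for almost every $x$;
\item no Lebesgue probability density $u$ satisfies $\E F^{+}\ge\E[-\ln u(X)]$.
\end{enumerate}
\end{proposition}

For VICReg, \cite{ag} asserts only that the guarantee is lost. The bound itself
can fail.

\begin{proposition}[A violation under VICReg]
\label{prop:vicreg}
Let $d=2$, $X\sim\N(0,1)$, $f(x)=(x,x)$, $\hat z=0$ and $\sigma^2=1+\varepsilon$.
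Then $\E\Fv=0<\E[-\ln p(X)]$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under successful enforcement, the population SIGReg loss is the expected
log-ratio of two Gaussian densities, the embedding marginal and the transition
prior. Inserting the encoder density splits it into complexity minus
information. Moving the expectation inside the logarithm gives the surprise
bound.

\subsection{Limitations and open problems}

\paragraph{What is proved.}
Parts (i), (ii) and (iv), and the comparison with VICReg, need no averaging and
no choice of reference measure. The surprise bound holds for the population
loss, and for single observations after adding $b(x)$. We have not treated the
multi-step and planning results of \cite{ag}, and our proof has not been
machine-checked.

\paragraph{Enforcement is exact by hypothesis.}
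Like the original theorem, ours concerns the population limit. If only
$\E\|Z\|^2=c$ is known, the VICReg argument with $g=g_v$ gives $h(Z)\le\hs$. The
constant $\Is$ can then overstate the information, and the excess is the KL
divergence of $p_Z$ from $g_v$.

\paragraph{Outlook.}
A version for approximate enforcement would have to control this divergence by
the value of the regulariser. We leave that question open.

\appendix
\section{Proofs for the Two Examples}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $Z\sim\N(0,1+\varepsilon)$ and $p_\xi=p_Z$, so $p\equiv1$ by
\eqref{eq:evidence}. The left sides of \eqref{eq:B} and \eqref{eq:C} coincide,
which gives
\[
F^{+}=b(x)=\frac{x^2-1}{2(1+\varepsilon)},\qquad \E F^{+}=0.
\]

(a) Such a density would satisfy $u\ge e^{-b}$ almost everywhere. Since $b(X)$
is not constant, Fact~2 would give $1=\E\,u(X)\ge\E\,e^{-b(X)}>e^{-\E b(X)}=1$.

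(b) Fact~2 with $W=u(X)/g_1(X)$ gives
\[
\E[-\ln u(X)]\ge\E[-\ln g_1(X)]=\tfrac12\ln(2\pi e)>0=\E F^{+}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vicreg}]
Both coordinates of $Z$ have mean $0$ and variance $1+\varepsilon$. So $p_\xi$ is
the product density $g$ from the proof of Theorem~\ref{thm:main}(iii), and
$\E D=\hVR-\Ce$ by \eqref{eq:A}. Hence $\E\Fv=0$.

Completing the square shows that, given $Z=z$, the observation $X$ is normal with
mean $(z_1+z_2)/(2+\varepsilon)$ and variance $\varepsilon/(2+\varepsilon)$.
Decoding $z\sim\N(0,(1+\varepsilon)I_2)$ therefore produces an observation of
variance
\[
\frac{2(1+\varepsilon)}{(2+\varepsilon)^2}+\frac{\varepsilon}{2+\varepsilon}
=1-\frac{2}{(2+\varepsilon)^2}<1.
\]
Its law is not $\mu$, so $p(X)$, which has mean $1$, is not almost surely
constant. Fact~2 gives $\E[-\ln p(X)]>0$.
\end{proof}

\end{document}
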